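# The Carrier Set Algorithm: Polynomial-Time Approximation of Globally Optimal Smooth Trajectories in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners such as the convex feasible set algorithm look for a locally optimal trajectory around obstacles. This paper treats the global problem in continuous time: minimize the integral of the squared $r$-th derivative (acceleration, jerk, snap) among moving semialgebraic obstacles. The dimension, the order $r$ and the degrees of the obstacles are fixed, and there are no hard limits on the derivatives. We give a deterministic algorithm whose trajectory costs at most $(1+\varepsilon)(J^*+\delta)$, where $J^*$ is the optimal cost, and penetrates the obstacles by at most $\delta$. Its running time is polynomial in the input length, $1/\varepsilon$, $\log(1/\delta)$, and the logarithm of a given bound on $J^*$. When the constraints satisfy a standard regularity condition and the endpoints are strictly feasible, we obtain a fully polynomial-time approximation scheme that is exactly collision-free and needs no bound on the clearance. The trajectory is returned as a procedure that evaluates it at any rational time in polynomial time. The exponents are large, so the result concerns complexity and is not a real-time method.

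**Key words.** Non-convex optimization, robot motion planning, approximation scheme, semialgebraic geometry

**AMS subject classifications.** 90C26, 68T40, 68W25, 14P10

## 1. Introduction

Robots are commonly steered along trajectories that minimize the integral of the squared acceleration, jerk or snap [1, 2]. This cost is convex, but obstacles make the constraint non-convex. The convex feasible set (CFS) algorithm of Liu, Lin and Tomizuka [1] repeatedly optimizes over a convex subset of the constraint, built around a reference trajectory. It aims at a local optimum of a time-discretized problem and needs a reference whose convex feasible set is nonempty. Its authors name the global optimum as the hoped-for outcome, and they leave infeasible references in complicated environments to future work. We ask whether a trajectory that is collision-free at all times and nearly globally optimal can be computed in polynomial time.

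Several approaches to global optimality exist. Mixed-integer formulations and graphs of convex sets [3, 4] optimize over a prescribed family of convex regions and curves. Semidefinite relaxations are available for piecewise linear paths among moving obstacles [5] and for the present cost among balls [6]. Piecewise polynomial approximations that converge to the continuous-time optimum are studied in [7], and sampling-based planners for linear dynamics are asymptotically optimal [8]. To our knowledge, none of these yields a $(1+\varepsilon)$-approximation in time polynomial in the input length.

The closest complexity result is the kinodynamic algorithm of Donald, Xavier, Canny and Reif [9], which minimizes time among static polyhedra. It competes with trajectories that keep a safety margin, and its grid must resolve that margin. A short input can describe exponentially narrow passages, so such a grid can be exponentially large. Polynomial bounds in the input length are classical when there are no dynamics: for feasibility in fixed dimension [10], and for approximate shortest paths among polyhedra in three dimensions [11]. Exact shortest paths are already NP-hard there [12], and feasibility is PSPACE-hard for robots with unboundedly many degrees of freedom [13]. It is therefore natural to ask for an approximation scheme in fixed dimension.

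We give one for every fixed order $r$, with obstacles that may be curved, overlapping and moving. In general, the collision tolerance $\delta$ enters the running time only through $\log(1/\delta)$ (Theorem 4.1). For piecewise polynomial constraints that satisfy the regularity condition of [1], with strictly feasible endpoints, no tolerance is needed (Theorem 5.2). For $r\ge2$, we know of no earlier result of this kind for this cost, even for static polygons in the plane.

The method has two ingredients. First, at small extra cost, any feasible trajectory can be made to follow a simple algebraic arc for a polynomial fraction of any time interval. Cutting along these arcs gives a binary tree of subproblems whose solutions can be rejoined even if their ends do not agree exactly. Second, although the subproblems start from exponentially many states, they fall into polynomially many classes. Each class is a connected piece of a semialgebraic set, which we call a carrier set. A dynamic program over these classes then finds a nearly optimal trajectory.

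Propagating sets of Taylor polynomials across scales, with an induction on dimension, is an idea from the work of Fefferman, Klartag, Israel and Luli on smooth interpolation and selection [14, 15]. The sets there are convex, and ours are not. Modifying an optimum so that it fits a hierarchical dynamic program is in the spirit of Arora [16].

Section 2 states the problem. Section 3 describes the algorithm, and Section 4 proves its properties. Section 5 derives the collision-free versions, and Section 6 concludes.

## 2. The Optimization Problem

### 2.1. The Benchmark Problem

Fix integers $d,r\ge1$ and a bound on the degrees of the input polynomials. The letters $c,C$ denote positive constants that depend only on these data. A quantity such as a format or a degree is *bounded* if it is at most such a constant.

Let $\mathcal P\cong\mathbb R^{dr}$ be the space of $\mathbb R^d$-valued polynomials of degree less than $r$. For a function $x$ in the Sobolev space $H^r$, let $T_tx\in\mathcal P$ be its Taylor polynomial at $t$. Balls $B(p,a)$ are closed.

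The input consists of a compact free space $\Gamma\subset[0,1]\times\mathbb R^d$, with time slices $\Gamma(t)$, and two boundary sets $S_0,S_1\subset\mathcal P$. Each is a Boolean combination of polynomial inequalities with integer coefficients. The total bit length is $L$. The problem is

$$
J^*=\inf_{x\in H^r([0,1];\mathbb R^d)} J(x),\qquad J(x)=\int_0^1|x^{(r)}|^2\,dt, \tag{2.1}
$$

subject to $T_0x\in S_0$, $T_1x\in S_1$, and $x(t)\in\Gamma(t)$ for all $t$.

A trajectory that meets these constraints is *admissible*. It is *$\delta$-admissible* if the last constraint is relaxed to $\operatorname{dist}(x(t),\Gamma(t))\le\delta$.

To *return a trajectory* $y$ means to return data of polynomial size from which $T_ty$ can be computed exactly, as real algebraic numbers, in polynomial time for every rational $t$. Our trajectories are piecewise algebraic and may have exponentially many pieces.

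### 2.2. Analytical Representation of the Free Space

A semialgebraic set has *format* at most $\kappa$ if it is a Boolean combination of at most $\kappa$ real polynomial inequalities of degree at most $\kappa$. A map has the format of its graph. Sets of bounded format depend on boundedly many real parameters, so a first-order formula may quantify over them. First-order definitions of bounded size, taking connected components, and semialgebraic choice all preserve bounded format.

We use three known results.

**(F1)** In a fixed number of variables, quantifier elimination, cylindrical algebraic decomposition (CAD), connected components and algebraic sample points can be computed in polynomial time. Bounded input degrees give bounded output degrees [17].

**(F2)** Every semialgebraic family of subsets of $\mathbb R^d$ splits into finitely many semialgebraic families with the following property. Any two points $p,q$ of a member are joined, inside that member, by a path of length at most $M|p-q|$. Here $M=M(d)\ge1$ [18].

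**(F3)** A set $A\subset(0,1)^{1+d}$ of bounded format is the union of the images of boundedly many $C^{r+1}$ maps
$$(s,u)\mapsto(g(s),h(s,u)),\qquad (s,u)\in(0,1)\times(0,1)^d .$$
These maps have bounded format, their derivatives up to order $r+1$ are bounded by $C$, and each $g$ is constant or strictly increasing. This is the cellular Yomdin–Gromov lemma of [19], which is uniform in families; see also [20, §3].

**Lemma 2.1 (Pieces).** *One can compute in polynomial time sets $G_1,\dots,G_m$ of bounded format, called pieces, whose union is $\Gamma$. For every piece $G$ and time $t$, any $p,q\in G(t)$ lie in the same component of $G(t)\cap B(p,M|p-q|)$.*

*Proof.* The cells of a CAD of $\Gamma$ have bounded format. Apply (F2), once and for all, to the family of all sets of that format, with $t$ as an extra parameter. The asserted property is first-order. By Tarski's transfer principle, the splitting can be chosen over the real algebraic numbers, so it is given by fixed formulas over $\mathbb Q$. Substitute the coefficients of the cells into these formulas. ∎

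**Lemma 2.2 (Derivative bounds).** *Let $f$ be a map of bounded format on a set $Y\subset[0,1]$, with $|f|\le a$. There is a set $N$ of at most $C$ points, containing $\partial Y$, such that $f$ is $C^r$ on $Y\setminus N$ and*
$$|f^{(l)}(t)|\le Ca\operatorname{dist}(t,N)^{-l},\qquad l\le r .$$

*Proof.* Choose $N$ so that, on each interval of $Y\setminus N$, the map is $C^{r+1}$ and every coordinate of $f',\dots,f^{(r+1)}$ has constant sign. Let $\rho=\operatorname{dist}(t,N)$. By monotonicity, $|f_i^{(l)}|\ge|f_i^{(l)}(t)|$ on one of the two intervals of length $\rho/2$ adjacent to $t$. Integration gives $\rho|f_i^{(l)}(t)|\le4\sup|f_i^{(l-1)}|$, with the supremum taken over that interval. Induction on $l$ finishes the proof. ∎

An *arc in $G$* is a semialgebraic $C^r$ function on a compact interval whose graph lies in $G$. In a convex set, two nearby trajectories can be joined by a moving convex combination. The next lemma provides a substitute for pieces.

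**Lemma 2.3 (Splicing).** *Let $\gamma_1,\gamma_2$ be arcs of bounded format in the same piece $G$, on an interval of length $w$. Suppose that $|\gamma_i^{(r)}|\le b$ and $|\gamma_1-\gamma_2|\le bw^r$. Then there is a $C^r$ function $\gamma$ of bounded format on this interval, with graph in $\Gamma$ and $|\gamma^{(r)}|\le Cb$. It equals $\gamma_1$ near the left end and $\gamma_2$ near the right end.*

*Proof.* Subtract a Taylor polynomial of $\gamma_1$, and rescale time and space. This preserves bounded format and the property in Lemma 2.1. We may thus assume that the interval is $[0,1]$, that $b=1$, and that $|\gamma_1|\le1$. Put
$$A=\{(t,p)\in G:\ 0<t<1,\ |p|\le M+1\}.$$
Then $\gamma_1(t)$ and $\gamma_2(t)$ lie in the same component of $A(t)$.

Cover $A$ by the charts of (F3), after a fixed rescaling. They extend to $C^r$ maps on the closed cube, with values in $\bar A\subset\Gamma$. For a non-constant $g$, the set $g(\{g'\le c\})$ has measure at most $c$. Choose $c$ so that these sets have total measure at most $1/2$.

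All these sets have bounded format. Hence some interval $I$, of length at least a positive constant, avoids them and the values of the constant $g$'s, and is contained in or disjoint from the range of each $g$. For the charts whose range contains $I$, put $\psi(t,u)=h(g^{-1}(t),u)$. These maps have derivatives up to order $r$ bounded by $C$ on $I\times[0,1]^d$.

For $t\in I$, the compact sets $\psi(t,[0,1]^d)$ cover $A(t)$. By connectedness, there are distinct charts $\psi_1,\dots,\psi_n$ and points $u_i^\pm\in[0,1]^d$ with
$$
\gamma_1(t)=\psi_1(t,u_1^-),\qquad \psi_i(t,u_i^+)=\psi_{i+1}(t,u_{i+1}^-),\qquad \psi_n(t,u_n^+)=\gamma_2(t).
$$
Shrink $I$ by a bounded factor so that one sequence of charts works for all $t\in I$. Choose the $u_i^\pm$ as functions of $t$ of bounded format. By Lemma 2.2, after shrinking $I$ again, their derivatives up to order $r$ are bounded by $C$.

Divide $I$ into $n$ equal parts. On the $i$-th part set
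$$\gamma=\psi_i\big(t,(1-\chi_i)u_i^-+\chi_iu_i^+\big),$$
where $\chi_i$ is a rescaled copy of a fixed piecewise polynomial $C^r$ step function. It takes values in $[0,1]$ and equals $0$ near the left end and $1$ near the right end. Set $\gamma=\gamma_1$ before $I$ and $\gamma=\gamma_2$ after $I$. Consecutive formulas agree near each junction, so $\gamma$ has the required properties. ∎

### 2.3. Physical Interpretations

For $d=r=2$, the cost (2.1) is the continuous-time limit of the cost used in the experiments of [1]. For $r=4$ it is the minimum-snap cost [2]. The model allows polyhedral and curved obstacles that move or deform along piecewise polynomial motions. Dependence on time is part of the description of $\Gamma$. The sets $S_0,S_1$ may prescribe any of the initial and final derivatives of order less than $r$. Tracking terms and hard limits on velocity or acceleration are not covered.

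## 3. Solving the Optimization Problem

The algorithm receives powers of two $\varepsilon,\delta<1$ and a cost budget $E\ge1$, also a power of two. Put
$$
D=dr+1,\qquad \beta=\tfrac78,\qquad \rho_j=40^{-j-2},\qquad \Lambda=\frac{10}{\rho_D},\qquad \ell=\frac{\delta^2}{4E},\qquad H=\lceil\log_{4/3}(1/\ell)\rceil .
$$
Let $\kappa$ and $C_0$ be the constants of Lemma 4.3 below. Let $\eta$ be the largest power of two below $c\varepsilon/H$, and put $\theta=(\eta/m)^{C_0}$. Let $\xi$ be the largest power of two below $c\theta^r$. Here $c$ is a sufficiently small constant. The numbers $H$, $1/\eta$ and $1/\xi$ are polynomial in $L$, $1/\varepsilon$, $\log(1/\delta)$ and $\log E$.

### 3.1. Frames, Labels and Maneuvers

A *jet* is a pair $z=(t,P)\in\mathbb R\times\mathcal P\cong\mathbb R^D$. A *scale* is a pair $\sigma=(k,e)$, where $k\ge0$ is an integer with $\beta^{2k}\ge\ell/4$, and $e$ is a power of $4$ in $[\delta\ell/4,\,16E]$. It describes a time interval of length about $\beta^{2k}$ on which the cost is about $e$. Its units are
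$$\tau=\Lambda\beta^{2k},\qquad \nu=\Lambda\beta^k\sqrt e .$$
Write $\sigma_1\prec\sigma$ if $k_1>k$ and $e_1\le e$.

The coordinates of a jet $\omega=(t',P')$ in the *frame* $z=(t,P)$ are
$$
[\omega|z]_\sigma=\left(\frac{t'-t}{\tau},\ \Big(\frac{(P'-P)^{(l)}(t)}{\nu\,\tau^{r-1-l}}\Big)_{0\le l<r}\right)\in\mathbb R^D .
$$
Put $\operatorname{dist}_\sigma(z,\omega)=\|[\omega|z]_\sigma\|$, where $\|\cdot\|$ is the maximum norm.

**Lemma 3.1 (Change of frame).** *Suppose that the times of $z$ and $z_1$ differ by at most $\tau/40$. Put $q=1.1$ if $\sigma_1=\sigma$, and $q=0.9$ if $\sigma_1\prec\sigma$. For all jets $\omega,\omega'$,*
$$
\big\|[\omega|z]_\sigma-[\omega'|z]_\sigma\big\|\le q\,\big\|[\omega|z_1]_{\sigma_1}-[\omega'|z_1]_{\sigma_1}\big\| . \tag{3.1}
$$
*In particular,*
$$
\operatorname{dist}_\sigma(z,\omega)\le\operatorname{dist}_\sigma(z,z_1)+q\operatorname{dist}_{\sigma_1}(z_1,\omega). \tag{3.2}
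$$

*Proof.* Passing from $\sigma_1\prec\sigma$ to $\sigma$ multiplies each coordinate by at most $\beta$. Expanding the difference of the two polynomials at the time of $z$, instead of the time of $z_1$, multiplies the norm by at most $\exp(1/40)$. Since $\beta\exp(1/40)<0.9$, we get (3.1). Taking $\omega'=z_1$ gives (3.2). ∎

A *port* is one of the symbols *start* and *goal*, or a triple $(G,w,b)$. Here $G$ is a piece, and $w,b$ are powers of two with $\theta\ell\le w\le1$ and $\delta\le b^2\le4E/(\theta\ell)$.

A *maneuver* with ports $\pi^-,\pi^+$ is an $H^r$ function $y$ on a subinterval of $[0,1]$, with $\operatorname{dist}(y(t),\Gamma(t))\le\delta$ throughout. It has a distinguished *core* interval $[t^-,t^+]$, subject to the following conditions.

- If $\pi^-=(G,w,b)$, the domain begins at $t^--w$. On $[t^--w,t^-]$, the function $y$ is an arc in $G$ of format at most $\kappa$, with $|y^{(r)}|\le b$.
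- Otherwise $\pi^-$ is *start*, $t^-=0$, and $T_0y\in S_0$.
- The mirror conditions hold at $t^+$, with *goal*, the time $1$ and $S_1$.

The *ends* of $y$ are the jets $(t^\pm,T_{t^\pm}y)$. Its *cost* is the integral of $|y^{(r)}|^2$ over the core. It is *elementary* if it is a polynomial of degree less than $2r$ on the core.

A *label* is a tuple $\lambda=(\sigma,\pi^-,\pi^+,g^-,g^+)$, where $g^\pm\in[-1,1]^D\cap\frac{\xi}{100}\mathbb Z^D$. There are polynomially many labels. Define the boxes
$$
B^\pm(z,\lambda)=\{\omega:\ \|[\omega|z]_\sigma-g^\pm\|\le\xi\}.
$$
Define $\hat B^\pm(z,\lambda)$ in the same way, with $1.05\,\xi$ in place of $\xi$. A maneuver *realizes* $(z,\lambda)$ if it has the ports of $\lambda$ and its ends lie in $B^\pm(z,\lambda)$.

Maneuvers will be produced by two rules.

**The leaf rule.** For $v\in\{\eta e,2\eta e,\dots,e\}$, let $\mathcal L(\lambda,v)$ be the set of frames $z$ such that some elementary maneuver of cost at most $v$ realizes $(z,\lambda)$.

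**The join rule.** Two jets $(t,P)$ and $(t',P')$ *match* at $(G,w,b)$ if
$$|t'-t-w|\le w/4\qquad\text{and}\qquad |P-P'|\le3bw^r\ \text{ on }[t,t+w].$$
A triple of labels $(\lambda,\lambda_1,\lambda_2)$ is *compatible* if $\sigma_1,\sigma_2\prec\sigma$, $\pi^-=\pi_1^-$, $\pi^+=\pi_2^+$, and $\pi_1^+=\pi_2^-$ is a port $(G,w,b)$. For such a triple, let $\mathcal R(\lambda,\lambda_1,\lambda_2)$ be the set of $(z,z_1,z_2)$ such that:

1. $\operatorname{dist}_\sigma(z,z_i)\le1$ for $i=1,2$;
2. $\hat B^-(z_1,\lambda_1)\subset B^-(z,\lambda)$ and $\hat B^+(z_2,\lambda_2)\subset B^+(z,\lambda)$;
3. every jet in $\hat B^+(z_1,\lambda_1)$ matches every jet in $\hat B^-(z_2,\lambda_2)$ at $(G,w,b)$.

The sets $\mathcal L$ and $\mathcal R$ are defined by formulas of polynomial size in boundedly many variables.

### 3.2. Finding the Carrier Sets

We construct sets $Z_D,Z_{D-1},\dots,Z_0$ with $\dim Z_j\le j$, starting from $Z_D=[-\Lambda,\Lambda]\times\mathcal P$. Once $Z_{j-1}$ is known, we put
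$$
\Omega_{j,\sigma}=\{z\in Z_j:\ \operatorname{dist}_\sigma(z,z')>30\rho_j\ \text{ for all }z'\in Z_{j-1}\}.
$$

Suppose that $Z_D,\dots,Z_j$ are known. Take a CAD of $\mathbb R^{3D}$, with coordinates $(z,z_1,z_2)$, that is adapted to $Z_j\times\mathbb R^{2D}$, to all sets $\mathcal L(\lambda,v)\times\mathbb R^{2D}$, and to all sets
$$
\big\{(z,z_1,z_2)\in\mathcal R(\lambda,\lambda_1,\lambda_2):\ z\in Z_j,\ \ z_i\in A_i,\ \ \operatorname{dist}_\sigma(z,z_i)\le3\rho_j\ \ (i=1,2)\big\}. \tag{3.3}
$$
Here the triple is compatible, and each $A_i$ is either $Z_j$ or a set $\Omega_{j_i,\sigma_i}$ with $j_i>j$. All these sets are already defined.

Call the induced cells in the $z$-space the *base cells of stage $j$*. Let $Z_{j-1}$ be the union of

- the base cells in $Z_j$ of dimension less than $j$, and
- the frontiers $\bar{\mathcal C}\setminus\mathcal C$ of all base cells $\mathcal C\subset Z_j$.

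Then $\dim Z_{j-1}\le j-1$, and $Z_{-1}$ is empty.

The base cells cut $Z_j\setminus Z_{j-1}$ into finitely many relatively closed parts. Since $\Omega_{j,\sigma}\subset Z_j\setminus Z_{j-1}$, it follows that

$$
\text{each component of }\Omega_{j,\sigma}\text{ lies in one base cell of stage }j. \tag{3.4}
$$

### 3.3. The Carrier Set Algorithm

An *item* is a pair $(\lambda,X)$, where $X$ is a component of $\Omega_{j,\sigma}$ for some $j$, and $\sigma$ is the scale of $\lambda$. Let $C_1$ be the constant in the proof of Proposition 4.2.

**Algorithm 1.**

1. Compute the pieces, the sets $\mathcal L$ and $\mathcal R$, the carrier sets, and the items.
2. Process the items in order of decreasing $k$. Let $V(\lambda,X)$ be the least of the following numbers, or $\infty$ if there are none:
   - each $v$ with $X\subset\mathcal L(\lambda,v)$;
   - $V(\lambda_1,X_1)+V(\lambda_2,X_2)+C_1b^2w$, whenever $(\lambda,\lambda_1,\lambda_2)$ is compatible with middle port $(G,w,b)$, and every $z\in X$ has some $z_1\in X_1$, $z_2\in X_2$ with $(z,z_1,z_2)\in\mathcal R(\lambda,\lambda_1,\lambda_2)$.
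3. Let $V$ be the least value of an item with ports *start* and *goal*. If $V<\infty$, return $V$ and the table of minimizing choices.

## 4. Properties of the Carrier Set Algorithm

The main result is the following. It makes no regularity assumption on $\Gamma$.

**Theorem 4.1 (Global approximation).** *Fix $d$, $r$ and the degree bound. Algorithm 1 runs in time polynomial in $L$, $1/\varepsilon$, $\log(1/\delta)$ and $\log E$. If $V<\infty$, it returns a $\delta$-admissible trajectory $y$ with $J(y)\le V$. If $J^*<E$, then*
$$V\le(1+\varepsilon)(J^*+\delta).$$

### 4.1. Preliminary Results

Proposition 4.2 shows that every finite value comes from an actual maneuver. Lemma 4.3 cuts a trajectory at small cost. Proposition 4.4 shows that the algorithm can reproduce the resulting tree of cuts.

**Proposition 4.2 (Feasibility).** *If $V(\lambda,X)<\infty$, then for every $z\in X$ some maneuver of cost at most $V(\lambda,X)$ realizes $(z,\lambda)$. For an algebraic sample point $z$ of $X$, such a maneuver can be evaluated in polynomial time.*

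*Proof.* We use induction on decreasing $k$. The leaf case holds by definition. In the join case, choose $z_i\in X_i$ with $(z,z_1,z_2)\in\mathcal R$.

*Rounding the frames.* Replace $z_i$ by any $\hat z_i\in X_i$ with $a:=\operatorname{dist}_{\sigma_i}(z_i,\hat z_i)\le\xi/100$. If $\omega\in B^\pm(\hat z_i,\lambda_i)$, then $\|[\omega|\hat z_i]_{\sigma_i}\|\le2$. Taylor expansion gives
$$\big\|[\omega|z_i]_{\sigma_i}-[\omega|\hat z_i]_{\sigma_i}\big\|\le a+2(\exp a-1)\le5a .$$
Hence $B^\pm(\hat z_i,\lambda_i)\subset\hat B^\pm(z_i,\lambda_i)$.

*Joining.* By induction, maneuvers $y_i$ realize $(\hat z_i,\lambda_i)$. The right end $(t,P)$ of $y_1$ matches the left end $(t',P')$ of $y_2$. Therefore the last arc of $y_1$ and the first arc of $y_2$ are both defined on
$$K=[t+w/4,\ t+3w/4]\subset[t,t'].$$
On $K$ they are within $bw^r$ of $P$ and $P'$ respectively, so they are within $5bw^r$ of each other.

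Splice them on $K$ by Lemma 2.3, with $5\cdot2^rb$ in place of $b$. Follow $y_1$ before $K$ and $y_2$ after $K$. The new core consists of the two old cores and $[t,t']$. On $[t,t']$ the $r$-th derivative is at most $Cb$, so the added cost is at most $C_1b^2w$ for a constant $C_1$. By condition 2 of the join rule, the new maneuver realizes $(z,\lambda)$.

*Evaluation.* Make every choice by a deterministic sample-point routine. Fix a dyadic grid in $\mathbb R^D$ whose cubes, inside $Z_D$, have diameter at most $\xi/100$ at every scale. Its mesh has polynomial bit length. Take for $\hat z_i$ the sample point of the intersection of $X_i$ with a grid cube containing $z_i$.

The recursion has polynomial depth, because $k$ increases at each step. By condition 1, the coordinates of the frames change by at most $2^{\mathrm{poly}}$ per step. Each $\hat z_i$ depends only on $X_i$ and its cube, so all frames have polynomial size, uniformly in the depth. Elementary maneuvers and splices have bounded format, and their parameters are found by (F1).

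To evaluate a joined maneuver at a given time, descend once to the last leaf of its first child and once to the first leaf of its second child. These two leaves supply the two arcs, hence $K$ and the splice. If the given time lies in $K$, evaluate the splice. Otherwise continue in the one child that covers that time. The number of calls to (F1) is quadratic in the depth. ∎

**Lemma 4.3 (Parking).** *There are constants $\kappa$ and $C_0$ with the following property. Let $0<\eta<1/2$ and $\theta=(\eta/m)^{C_0}$. Let $x\in H^r(I)$ have its graph in $\Gamma$, and let $e>0$ satisfy $\int_I|x^{(r)}|^2\le e$.*

*Then $x$ can be changed inside the middle half of $I$ to a function $\tilde x\in H^r(I)$ with graph in $\Gamma$, such that:*

- *on some interval $K$ of length $w$ in the middle half, $\tilde x$ is an arc of format at most $\kappa$ in a piece $G$, with $|\tilde x^{(r)}|\le b$;*
- *$w$ and $b$ are powers of two, and*

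$$
\int_I|\tilde x^{(r)}|^2\le\int_I|x^{(r)}|^2+\eta e,\qquad b^2w\le\eta e,\qquad b^2\ge\frac{e}{|I|},\qquad w\ge\theta|I| . \tag{4.1}
$$

*Proof.* Rescale so that $I=[0,1]$ and $e=1$. For some piece $G$, the set $Y=\{t\in[\frac14,\frac34]:x(t)\in G(t)\}$ has measure at least $1/(2m)$.

*Arcs at every dyadic scale.* Call a dyadic interval $Q$ *heavy* if $\int_Q|x^{(r)}|^2>8m|Q|$. The heavy intervals cover a set of measure at most $1/(8m)$.

Let $Q$ have length $2^{-j}$ and not be heavy. Let $P_Q$ be the Taylor polynomial of $x$ at its left end. On $Q$ we have
$$|x-P_Q|\le a_j:=\sqrt{8m}\,2^{-jr}.$$
Choose semialgebraically a point $\gamma_Q(t)\in G(t)\cap B(P_Q(t),a_j)$, for all $t\in Q$ for which this set is nonempty. The map $\gamma_Q$ has bounded format, and its domain contains $Y\cap Q$. Apply Lemma 2.2 to $\gamma_Q-P_Q$. Let $N_Q$ be the resulting set together with the endpoints of $Q$. It has at most $C_2$ points, for a constant $C_2$.

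*Good times.* Put
$$w_j=\frac{2^{-j}}{56\,C_2\,m\,(j+1)^2}.$$
Call $t\in Y$ *good* if it lies in no heavy interval and $\operatorname{dist}(t,N_Q)\ge2w_j$ for every $j$ and every non-heavy $Q$ of length $2^{-j}$. The second requirement removes measure at most $\sum_j2^j\cdot4C_2w_j\le1/(8m)$. So the good times have measure at least $1/(4m)$.

Fix $n$, to be chosen later. The sets $N_Q$ cut the non-heavy intervals of length $2^{-n}$ into at most $C_22^n$ parts. One part, in some interval $Q$, therefore contains good times $t_1<t_2$ with $t_2-t_1\ge3w_n$.

*Leaving $x$.* For $j\ge n$, let $\gamma_j$ be the map belonging to the dyadic interval of length $2^{-j}$ that contains $t_1$. On $[t_1,t_1+w_j]$ it is an arc in $G$, and
$$|\gamma_j-x|\le2a_j,\qquad |\gamma_j^{(r)}|\le b_j:=Cm^{r+1/2}(j+1)^{2r}.$$
We take this $C$ to be at least $1$. Note that $b_jw_j^r$ is a constant multiple of $a_j$.

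The interval $K_j=[t_1+w_{j+2},\,t_1+w_{j+1}]$ has length at least $w_j/16$. On it, $|\gamma_{j+1}-\gamma_j|\le4a_j$. By Lemma 2.3, we can splice $\gamma_{j+1}$ to $\gamma_j$ on $K_j$, with $r$-th derivative at most $Cb_j$.

Concatenating these splices gives a $C^r$ function $y$ on $(t_1,t_1+w_{n+1}]$ with graph in $\Gamma$, which ends on $\gamma_n=\gamma_Q$. Its cost is at most $C\sum_{j\ge n}b_j^2w_j<\infty$, so it extends to $t_1$ in $H^r$. On $K_j$, Taylor's theorem gives $|y-\gamma_{j+1}|\le Cb_jw_j^r$. Hence
$$|y-x|\le Ca_j=o(w_{j+2}^{\,r-1}).$$
It follows that $T_{t_1}y=T_{t_1}x$.

*Returning to $x$.* Use the mirror construction to the left of $t_2$, and follow $\gamma_Q$ between the two constructions. This middle part has length at least $w_n$, and $|\gamma_Q^{(r)}|\le b_n$ on it. Together with $x$ outside $[t_1,t_2]$, this defines $\tilde x\in H^r$. Its cost on $[t_1,t_2]$ is at most
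$$b_n^22^{-n}+C\sum_{j\ge n}b_j^2w_j\le Cm^{2r+1}2^{-n/2}.$$
Take the least $n$ for which the right side is at most $\eta/4$. Then $b_n^2w_n\le\eta/4$, and $w_n\ge2(\eta/m)^{C_0}$ for a constant $C_0$.

Undo the rescaling, round $b_n$ up and $w_n$ down to powers of two, and take $K$ inside the middle part. This gives (4.1). ∎

**Proposition 4.4 (Near-optimality).** *If $x$ is admissible and $J(x)\le E$, then $V\le(1+\varepsilon)(J(x)+\delta)$.*

*Proof.* Put $\mu_0=J(x)+\delta\le2E$. As the trajectory is modified, let $\mu$ denote the current measure $(|x^{(r)}|^2+\delta)\,dt$.

**Step 1: a tree of intervals.** Start with $[0,1]$. In each round, apply Lemma 4.3 to every current interval $I$ with $|I|>\ell$, using $e=\mu(I)$. The *children* of $I$ are the two closed intervals on either side of $K$. Their lengths lie between $|I|/4$ and $3|I|/4$, so the process stops after at most $H$ rounds. Later rounds change neither $x$ on $K$ nor its jets at the endpoints of $I$ and $K$.

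Each round multiplies the measure of any existing tree interval by at most $1+\eta$, and $(1+\eta)^H\le2$. From now on, $x$ and $\mu$ denote the final trajectory and measure. Summing (4.1) over each round gives
$$
\mu([0,1])\le(1+\eta)^H\mu_0\le4E,\qquad \sum_{\text{cuts}}b^2w\le2\eta H\mu_0 . \tag{4.2}
$$
By (4.1), each cut $(G,w,b)$ is a port. Every interval $I$ receives its ports $\pi_I^\pm$ from the adjacent cuts, or *start* and *goal* at the times $0$ and $1$.

Give $I$ the scale $\sigma=(k,e)$, where $\beta^{2k+2}<|I|\le\beta^{2k}$ and $e$ is the least power of $4$ with $e\ge\mu(I)$. Since $3/4<\beta^2$, the scale of a child satisfies $\sigma'\prec\sigma$. The final measure of $I$ is at most twice its measure when it was cut. So the cut of $I$ satisfies
$$
w\ge\theta|I|,\qquad b^2\ge\frac{e}{8|I|} . \tag{4.3}
$$

**Step 2: frames and labels.** Let $\omega_I^\pm$ be the jets of $x$ at the ends of $I$. For $s,s'\in I$ we have
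$$
(T_{s'}x-T_sx)(t)=\int_s^{s'}x^{(r)}(u)\,\frac{(t-u)^{r-1}}{(r-1)!}\,du . \tag{4.4}
$$
Together with the Cauchy–Schwarz inequality, this gives
$$
\operatorname{dist}_\sigma\big(\omega_I^-,(s,T_sx)\big)\le1/\Lambda=\rho_D/10\qquad(s\in I). \tag{4.5}
$$

Let $j=j(I)$ be the least index for which some $z\in Z_j$ satisfies $\operatorname{dist}_\sigma(\omega_I^-,z)\le\rho_j$. It exists because $\omega_I^-\in Z_D$. Let $z_I$ be such a point. By (3.1), $\operatorname{dist}_\sigma(z_I,\omega_I^-)\le1.1\rho_j$.

We claim that $z_I\in\Omega_{j,\sigma}$. Otherwise some $z'\in Z_{j-1}$ has $\operatorname{dist}_\sigma(z_I,z')\le30\rho_j$. Then (3.2) gives $\operatorname{dist}_\sigma(\omega_I^-,z')\le34\rho_j<\rho_{j-1}$, which contradicts the choice of $j$.

Let $X_I$ be the component of $\Omega_{j,\sigma}$ that contains $z_I$. By (3.2) and (4.5), the vectors $[\omega_I^\pm|z_I]_\sigma$ have norm less than $1$. Choose grid points $g^\pm$ within $\xi/100$ of them. This defines a label $\lambda_I$ and an item $(\lambda_I,X_I)$.

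Let $I'$ be a child of $I$, and put $j'=j(I')$. By (3.2) and (4.5),
$$\operatorname{dist}_\sigma(\omega_I^-,z_{I'})\le\rho_D/10+0.9\rho_{j'}\le\rho_{j'} .$$
The minimality of $j$, and one more use of (3.2), now give
$$
j\le j',\qquad \operatorname{dist}_\sigma(z_I,z_{I'})\le1.1\rho_j+1.1\rho_{j'}\le3\rho_j . \tag{4.6}
$$

**Step 3: the chosen frames satisfy the join rule.** Let $I_1,I_2$ be the children of $I$. The triple $(\lambda_I,\lambda_{I_1},\lambda_{I_2})$ is compatible, and condition 1 follows from (4.6).

Let $\omega\in\hat B^\pm(z_{I_i},\lambda_{I_i})$. Its coordinates in the frame $z_{I_i}$ are within $1.06\xi$ of those of $\omega_{I_i}^\pm$. By (3.1),
$$
\big\|[\omega|z_I]_\sigma-[\omega_{I_i}^\pm|z_I]_\sigma\big\|\le0.9\cdot1.06\,\xi<0.99\,\xi . \tag{4.7}
$$
Since $\omega_{I_1}^-=\omega_I^-$ and $\omega_{I_2}^+=\omega_I^+$, this proves condition 2.

For condition 3, note that $\omega_{I_1}^+$ and $\omega_{I_2}^-$ are the jets of $x$ at the two ends of $K$. Their times differ by $w$. By (4.4), at all times within $w$ of $K$ their polynomials differ by at most
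$$bw\,\frac{(2w)^{r-1}}{(r-1)!}\le2bw^r .$$
By (4.7), passing to arbitrary jets in the two boxes changes each time by at most $\xi\tau\le C\xi|I|$. It changes each polynomial, at times within $w$ of $K$, by at most
$$C\xi\nu\tau^{r-1}\le C\xi\sqrt e\,|I|^{r-1/2}.$$
By (4.3) and $\xi\le c\theta^r$, these changes are at most $w/8$ and $bw^r/2$, respectively. So the two jets match, and $(z_I,z_{I_1},z_{I_2})\in\mathcal R(\lambda_I,\lambda_{I_1},\lambda_{I_2})$.

**Step 4: the join rule holds on all of $X_I$.** Put $j_i=j(I_i)$, so that $j_i\ge j$. Let $A_i=Z_j$ if $j_i=j$, and $A_i=\Omega_{j_i,\sigma_i}$ if $j_i>j$. By Step 3 and (4.6), the triple $(z_I,z_{I_1},z_{I_2})$ belongs to the corresponding set (3.3). Hence its cell in the CAD of stage $j$ is contained in that set.

A cylindrical cell is homeomorphic, over its base cell, to the product of the base cell and an open cube. It therefore has a continuous section through each of its points. By (3.4), the base cell contains $X_I$. We obtain continuous maps $f_1,f_2$ on $X_I$ such that $f_i(z_I)=z_{I_i}$, and such that $(z,f_1(z),f_2(z))$ lies in the set (3.3) for every $z\in X_I$.

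We claim that $f_i(X_I)\subset\Omega_{j_i,\sigma_i}$. If $j_i>j$, this is the definition of $A_i$. If $j_i=j$, then $f_i(z)\in Z_j$. Suppose that some $z'\in Z_{j-1}$ had $\operatorname{dist}_{\sigma_i}(f_i(z),z')\le30\rho_j$. Then (3.2) would give
$$\operatorname{dist}_\sigma(z,z')\le3\rho_j+0.9\cdot30\rho_j=30\rho_j ,$$
which contradicts $z\in\Omega_{j,\sigma}$. This proves the claim.

The set $f_i(X_I)$ is connected and contains $z_{I_i}$, so it lies in $X_{I_i}$. Algorithm 1 may therefore apply the join rule, and
$$
V(\lambda_I,X_I)\le V(\lambda_{I_1},X_{I_1})+V(\lambda_{I_2},X_{I_2})+C_1b^2w . \tag{4.8}
$$

**Step 5: the leaves.** Let $I$ be a leaf. Let $p$ be the polynomial of degree less than $2r$ that has the same jets as $x$ at both ends of $I$. Integration by parts shows that $p^{(r)}$ is orthogonal to $(x-p)^{(r)}$ in $L^2(I)$. So both have squared norm at most $\mu(I)$, and
$$|x-p|\le|I|^{r-1/2}\sqrt{\mu(I)}\le\sqrt{4E\ell}=\delta .$$
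Thus $p$, together with the adjacent arcs of $x$, is an elementary maneuver that realizes $(z_I,\lambda_I)$.

Let $v$ be the least multiple of $\eta e$ with $v\ge\mu(I)$. Then $v\le e$ and $z_I\in\mathcal L(\lambda_I,v)$. The CAD is adapted to this set, so (3.4) gives $X_I\subset\mathcal L(\lambda_I,v)$. Hence
$$V(\lambda_I,X_I)\le v\le(1+4\eta)\mu(I).$$

Summing (4.8) over the tree and using (4.2), we obtain
$$V\le\big((1+4\eta)(1+\eta)^H+2C_1\eta H\big)\mu_0\le(1+\varepsilon)\mu_0 ,$$
because $\eta\le c\varepsilon/H$. ∎

### 4.2. Proof of the Main Result

*Proof of Theorem 4.1.* There are polynomially many labels. The carrier sets are built in $D+1$ stages. Each stage applies (F1) to polynomially many sets in boundedly many variables. Since $D$ is fixed, the carrier sets and the items have polynomial total size and are computed in polynomial time.

Step 2 of Algorithm 1 decides one sentence in boundedly many variables for each triple of items. The values are dyadic numbers of polynomial bit length. This proves the time bound. The tree in Proposition 4.4 may be exponentially large, but the algorithm never builds it.

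A maneuver with ports *start* and *goal* is a $\delta$-admissible trajectory whose cost is $J$. So Proposition 4.2 gives the second assertion. Applying Proposition 4.4 to a minimizing sequence gives the third. ∎

## 5. Application to Collision-Free Motion Planning

### 5.1. Planning with a Safety Margin

A trajectory has *clearance* $\delta$ if $B(x(t),\delta)\subset\Gamma(t)$ for all $t$. Let $J_\delta^*$ be the infimum of $J$ over the admissible trajectories with clearance $\delta$.

**Corollary 5.1.** *If $J^*_\delta<E$, one can return an admissible trajectory with clearance $\delta/2$ and cost at most $(1+\varepsilon)(J_\delta^*+\delta)$. The running time is polynomial in $L$, $1/\varepsilon$, $\log(1/\delta)$ and $\log E$.*

*Proof.* The set $\{(t,p):B(p,\delta)\subset\Gamma(t)\}$ is compact. By (F1), it has a description of polynomial size and bounded degree. Apply Theorem 4.1 to this set, with tolerance $\delta/2$. ∎

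### 5.2. Regular Constraints

Now let the compact free space be given in the form used in [1]:
$$
\Gamma=\{(t,p)\in[0,1]\times\mathbb R^d:\ \phi_i(t,p)\ge0\text{ for all }i\},\qquad \phi_i=\max_j g_{ij},
$$
where the $g_{ij}$ are polynomials. Put $\phi=\min_i\phi_i$. We make two assumptions.

**(A1)** At each $(t,p)\in\Gamma$ there is a vector $v$ such that $\nabla_pg_{ij}(t,p)\cdot v>0$ whenever $g_{ij}(t,p)=\phi_i(t,p)=0$.

**(A2)** The boundary conditions prescribe rational positions $x_0,x_1$ with $\phi(0,x_0)>0$ and $\phi(1,x_1)>0$. They may also prescribe rational values for any derivatives of order less than $r$.

Assumption (A1) is the pointwise form of the third condition in the assumption on analytical representations in [1]. Both assumptions are qualitative: no regularity constant enters the running time.

**Theorem 5.2 (Fully polynomial approximation scheme).** *Fix $d$, $r$ and the degree bound, and assume (A1) and (A2). In time polynomial in $L$ and $1/\varepsilon$, one can either certify that no admissible trajectory exists, or return an admissible trajectory $y$ with*
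$$J(y)\le(1+\varepsilon)J^*.$$

*Proof.* Let $R$ denote a number of the form $2^{\mathrm{poly}(L)}$, which may grow from line to line. Suppose that a subset of $\mathbb R$ is defined by a formula of polynomial size in boundedly many variables. By (F1) and the standard root bounds, its nonzero boundary points have absolute value in $[1/R,R]$. In particular, $\Gamma\subset[0,1]\times B(0,R)$. The $g_{ij}$ and their gradients are $R$-Lipschitz near this set.

*Claim 1: feasible points can be pushed inward.* By (A1) and compactness, some $\alpha>0$ has the following property. At each point of $\Gamma$ there is a unit vector $v$ such that $\nabla_pg_{ij}\cdot v\ge\alpha$ whenever $|g_{ij}|\le\alpha$ and $\phi_i\le\alpha$. This property is first-order in $\alpha$ and passes to smaller $\alpha$. So we may take $\alpha\ge1/R$, with $\alpha$ at most $\phi(0,x_0)$ and $\phi(1,x_1)$.

Take a smooth partition of unity on a space-time grid of mesh $1/R$, with the mesh much smaller than $\alpha$. If the support of a bump contains a point of $\Gamma$ with $\phi\le\alpha/2$, attach to the bump the vector $v$ of such a point. Attach $0$ to the other bumps.

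The resulting field $W(t,p)$ has derivatives up to order $r$ bounded by $R$. It vanishes near $(0,x_0)$ and $(1,x_1)$. On $\Gamma$ it satisfies $\nabla_pg_{ij}\cdot W\ge\alpha/2$ whenever $g_{ij}=\phi_i\le\alpha/2$. Taylor's theorem gives
$$
\phi\big(t,\,p+sW(t,p)\big)\ge s\alpha/4\qquad\text{for }(t,p)\in\Gamma,\ 0<s\le1/R. \tag{5.1}
$$

*Claim 2: if an admissible trajectory exists, then $J^*\le R$.* By (5.1), there is a continuous path $\zeta$ from $x_0$ to $x_1$ along which $\phi\ge1/R$. So, for some $\rho\ge1/R$, every $(t',p)$ with $t'\in[0,1]$, $|t'-t|\le\rho$ and $|p-\zeta(t)|\le2\rho$ lies in $\Gamma$.

Divide $[0,1]$ into at most $R$ equal windows of length at most $\rho$. In each window, start at its first time $s_0$. Let $s_{n+1}$ be the last time in the window with $|\zeta(s_{n+1})-\zeta(s_n)|\le\rho$. The points $\zeta(s_n)$ with even $n$ are $\rho$-separated, so the end of the window is reached in at most $R$ steps.

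Traverse the segments between consecutive points in equal times, using polynomial motions whose first $r-1$ derivatives vanish at both ends. To meet any prescribed boundary derivatives, add a polynomial multiplied by a cutoff near each end. The cutoff has width $1/R$, chosen so that the added term is at most $\rho$. The result is admissible and costs at most $R$.

*Claim 3: either an admissible polynomial of degree less than $r$ exists, or $J^*\ge1/R$.* Consider the set of $a\ge0$ for which some $P\in S_0$ satisfies
$$\operatorname{dist}(P,S_1)\le a\qquad\text{and}\qquad\operatorname{dist}(P(t),\Gamma(t))\le a\ \text{ for all }t\in[0,1].$$
This set is closed by compactness, and it is first-order definable. For an admissible $x$, the choice $P=T_0x$ shows that it contains $C\sqrt{J(x)}$. If it contains $0$, an admissible polynomial exists. Otherwise all its elements are at least $1/R$. This proves the claim.

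We can now describe the algorithm. First search for an admissible polynomial by (F1), and return it if it exists, since it has cost $0$. Otherwise the problem is infeasible or $1/R\le J^*\le R$.

In the latter case, take an admissible $x$ with $J(x)\le(1+\varepsilon)J^*$. Since $|x|\le R$ and $J(x)\le R$, its derivatives of order less than $r$ are bounded by $R$. By (5.1) and the chain rule, the trajectory $x+sW(t,x)$ is admissible, has clearance $s/R$, and costs at most $J(x)+Rs$.

Choose $s$ so that $Rs\le\varepsilon J^*$, using $J^*\ge1/R$. Then there is a computable $\delta$, with $\log(1/\delta)$ polynomial in $L$ and $\log(1/\varepsilon)$, such that
$$\delta\le\varepsilon J^*,\qquad J_\delta^*\le(1+2\varepsilon)J^*.$$
Run the algorithm of Corollary 5.1 with this $\delta$ and a budget $E=2^{\mathrm{poly}(L)}$. Any trajectory that it returns is admissible. If the problem is feasible, it returns one of cost at most $(1+\varepsilon)(1+3\varepsilon)J^*$. So if it returns nothing, the problem is infeasible. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. ∎

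### 5.3. A Feasible Reference for the CFS Algorithm

Let $r=2$, and sample the trajectory $y$ of Theorem 5.2 at the times $q/(h+1)$. The samples satisfy the waypoint constraints of [1] for every horizon $h$.

Each discrete acceleration $a_q$ is an average of $\ddot y$ against a hat function, and the hat functions sum to at most $1$. Jensen's inequality gives
$$\frac1h\sum_{q=1}^h|a_q|^2\le\Big(1+\frac1h\Big)(1+\varepsilon)J^*.$$
A feasible reference belongs to its own convex feasible set, so CFS iterations started from these samples keep this bound. Thus, under (A1) and (A2), a feasible reference can be computed in polynomial time whenever a collision-free trajectory exists. Its cost is controlled by the continuous-time global optimum. The discrete optimum itself may be lower, because waypoints can step over obstacles.

## 6. Conclusion

This paper showed that, for fixed dimension, order and obstacle degree, globally optimal smooth trajectories among moving semialgebraic obstacles can be approximated in polynomial time. In general, the collision tolerance and the cost budget enter only through their logarithms. For regular constraints and strictly feasible endpoints, the method is a fully polynomial approximation scheme with exact collision avoidance.

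Three questions remain open here: whether the output can be an explicit spline with polynomially many pieces, whether the tolerance can be removed for arbitrary compact free spaces, and whether the exponent can be made small enough for practical use.
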